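\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{History-Aware Online Cache Placement:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server in a Fog-assisted IoT system must learn which files are popular while keeping its long-run storage cost within a budget. Gao, Huang, Tang, Shao, and Yang proposed the scheme CPHBL for this task. Their main theorem bounds its time-averaged regret by $O(1/V+1/T+\sqrt{(\log T)/(T+H_{\min})})$, where $V$ is a control parameter, $T$ is the horizon, and every file has at least $H_{\min}$ historical observations. We give a short, self-contained proof of this theorem, for the same scheme and with the same constants. The proof uses one pathwise queue inequality and two estimates for a single file. Only underestimation of a popularity needs a tail bound, since overestimation can be paid for with the variance of a sample mean. The queue inequality also yields the storage cost guarantee, on every sample path.
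\end{abstract}

\section{Introduction}

Caching files at edge fog servers (EFSs) shortens their delivery to \textit{Internet of Things} (IoT) users. Each EFS has a limited capacity and a budget for storage costs, and it observes the demand for a file only while that file is cached. It may also hold logs of earlier requests. Gao \textit{et al.}~\cite{gao} modeled this situation as a constrained combinatorial bandit problem. Their scheme, \textit{Cache Placement with History-aware Bandit Learning} (CPHBL), combines upper confidence bound (UCB) estimates with virtual queues. Their main result \cite[Theorem~2]{gao} is an explicit regret bound that improves as the logs grow.

A proof of that bound faces three difficulties. First, the decisions depend on queues, which in turn depend on all earlier estimation errors. Second, the number of observations of a file is random and is correlated with the observed values. Third, the $O(1/T)$ term of the bound does not depend on the number $F$ of files. The usual shortcut of assuming that all confidence intervals hold at once puts a factor $F$ into this term. The square-root term cannot absorb that factor, because it vanishes as the logs grow.

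This paper resolves the three difficulties with a short argument. Its contributions are the following.
\begin{itemize}
\item[$\diamond$] \textbf{Regret Analysis:} We prove \cite[Theorem~2]{gao} with its stated constants, for every horizon and every amount of history. The total overestimate of a file is bounded by the Cauchy--Schwarz inequality, through a sum of squared errors whose distribution does not depend on the scheme. No split into good and bad events is needed for the cached files.
\item[$\diamond$] \textbf{Storage Cost Analysis:} The inequality that removes the queues from the regret also proves \cite[Theorem~1]{gao}, in a pathwise form. It suffices to evaluate the inequality at the empty cache.
\end{itemize}

Section~\ref{sec:related} reviews earlier analyses. Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the scheme. Section~\ref{sec:analysis} states the theorems, and Section~\ref{sec:conclusion} closes the paper. The appendices contain the complete proofs.

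\section{Related Work}\label{sec:related}

The analyses closest to ours fall into two groups, according to whether they address the queues or the estimates.

\textbf{Analysis of Online Control:}
Virtual queues and the quadratic drift bound come from Lyapunov optimization~\cite{neely}. Li \textit{et al.}~\cite{li}, following the analysis of Hsu \textit{et al.}~\cite{hsu}, combined them with UCB estimates for bandits with fairness constraints. The proof in \cite{gao} adapts this approach. It compares CPHBL with a randomized optimal scheme through an auxiliary scheme that depends on the queues. Liu \textit{et al.}~\cite{liu} took a more direct route for constrained linear bandits. They compared with the solution of a linear program and separated a drift term from two estimation errors. We use their decomposition, whose unconstrained form appears in~\cite{russo}. Deterministic queue bounds are also well known; see \cite{neely,wijewardena}.

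\textbf{Analysis of Online Learning:}
The union bound over possible sample sizes is that of Auer \textit{et al.}~\cite{auer}. Shivaswamy and Joachims~\cite{shivaswamy} added historical data to UCB, and Cheung and Lyu~\cite{cheung} allowed such data to be biased. Short proofs for optimistic schemes commonly work on an event where two-sided confidence bounds hold for all arms. Examples are the unified gap-dependent analysis of Krishnamurthy~\cite{krishnamurthy} and the recent drift analyses in \cite{gollapudi,wijewardena}. These works concern other schemes, and their argument meets the third difficulty above when applied to CPHBL. Passing from regret to a sum of squared errors is familiar from regression-based contextual bandits~\cite{foster,xu}.

\textbf{Novelty of Our Work:}
We know of no proof of the CPHBL bound besides the one in \cite{gao}. Our tools are classical, and we keep two steps of that proof: the inequality that extracts the factor $T/(T+H_{\min})$, and the final summation over files. What we add is the second-moment treatment of overestimation. It replaces the longest part of \cite[Appendix~C]{gao}, and it removes the upper-tail event on which the shorter analyses above also rely. Table~\ref{tab:comparison} shows the difference.

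\begin{table}[!t]
\centering
\caption{How the estimation errors are bounded}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
 & Underestimate & Overestimate & History\\ \hline
\cite{gao} & Tail bound & Tail bound & $\bullet$\\ \hline
\cite{liu} & \multicolumn{2}{c|}{Confidence ellipsoid} & \\ \hline
\cite{krishnamurthy,gollapudi,wijewardena} & \multicolumn{2}{c|}{Two-sided event for all arms} & \\ \hline
This paper & Tail bound & Variance & $\bullet$\\ \hline
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:model}

We use the model and notation of \cite{gao}. Logarithms are natural.

\subsection{Basic Model}

There are finite sets $\mathcal N$ of EFSs and $\mathcal F$ of files, and time slots $t=0,1,\dots$. File $f$ has size $L_f>0$. EFS $n$ serves $K_n$ users and has capacity $M_n$. In slot $t$ it selects a placement $\boldsymbol X_n(t)=(X_{n,f}(t))_f$ from
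\[
\mathcal X_n\triangleq\Big\{\boldsymbol x\in\{0,1\}^{\mathcal F}:\sum_f L_fx_f\le M_n\Big\}.
\]
We write $\mathcal P_n$ for the convex hull of $\mathcal X_n$.

\subsection{File Popularity}

The demand $D_{n,f}(t)\in\{0,\dots,K_n\}$ for file $f$ at EFS $n$ has unknown mean $d_{n,f}$. Demands are \textit{i.i.d.} across slots and arrive after the placement is chosen. Thus $D_{n,f}(t)$ is independent of the $\sigma$-field $\mathcal G_t$ generated by the historical data, the demands before slot $t$, and the placements up to and including slot $t$. Demands within one slot may be dependent. The historical data for the pair $(n,f)$ are $H_{n,f}\ge0$ independent samples with the law of $D_{n,f}(0)$. Let $H_{\min}\triangleq\min_{n,f}H_{n,f}$.

\subsection{Storage Cost and Cache Hit Reward}

Given a unit cost $\alpha>0$, let $c(\boldsymbol x)\triangleq\alpha\sum_fL_fx_f$. In slot $t$, EFS $n$ pays $C_n(t)\triangleq c(\boldsymbol X_n(t))$ and earns $R_n(t)\triangleq\sum_fL_fD_{n,f}(t)X_{n,f}(t)$. By independence,
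\begin{equation}\label{eq:reward}
\E[R_n(t)]=\sum_fL_fd_{n,f}\E[X_{n,f}(t)].
\end{equation}

\subsection{Problem Formulation}

Each EFS has a budget $b_n\ge0$ and must satisfy
\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[C_n(t)]\le b_n.
\end{equation}
As in \cite[Appendices~A and~C]{gao}, the benchmark $R^*$ is the best expected reward per slot of \textit{i.i.d.} placements whose expected costs meet the budgets. The possible means of a placement form the set $\mathcal P_n$, so $R^*=\sum_nR_n^*$ with
\begin{equation}\label{eq:lp}
R_n^*\triangleq\max\Big\{\sum_fL_fd_{n,f}x_f:\boldsymbol x\in\mathcal P_n,\ c(\boldsymbol x)\le b_n\Big\}.
\end{equation}
No scheme satisfying \eqref{eq:budget} earns more in the long run. Indeed, its averages $\frac1T\sum_{t<T}\E[\boldsymbol X_n(t)]$ lie in the compact set $\mathcal P_n$, and all their limit points are feasible in \eqref{eq:lp}. The regret is
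\[
Reg(T)\triangleq R^*-\frac1T\sum_{t=0}^{T-1}\sum_n\E[R_n(t)].
\]

\section{The CPHBL Algorithm}\label{sec:alg}

\subsection{Online Learning with Historical Information}

Let $h_{n,f}(t)\triangleq\sum_{\tau<t}X_{n,f}(\tau)$. At the start of slot $t$, EFS $n$ holds $s=H_{n,f}+h_{n,f}(t)$ observations of file $f$: the historical ones, and one for each slot in which $f$ was cached. With $\bar d_{n,f}(t)$ denoting their mean, the popularity estimate is
\begin{equation}\label{eq:ucb}
\tilde d_{n,f}(t)\triangleq\min\Big\{\bar d_{n,f}(t)+K_n\sqrt{\frac{3\log t}{2s}},\ K_n\Big\}.
\end{equation}
If $t=0$ or $s=0$, the estimate is $K_n$.

\subsection{Cache Placement with Virtual Queues}

Fix $V>0$ and set $Q_n(0)=0$. In slot $t$, EFS $n$ solves a knapsack problem and then updates its virtual queue:\footnote{The weights are those of \cite[Eq.~(15)]{gao}, which are used throughout the analysis there. The pseudocode in \cite{gao} omits the factor $\alpha$. Ties may be broken arbitrarily.}
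\begin{gather}
\boldsymbol X_n(t)\in\operatorname*{arg\,max}_{\boldsymbol x\in\mathcal X_n}\sum_fL_f\big(V\tilde d_{n,f}(t)-\alpha Q_n(t)\big)x_f,\label{eq:rule}\\
Q_n(t+1)=\max\{Q_n(t)-b_n,0\}+C_n(t).\label{eq:queue}
\end{gather}

\section{Performance Analysis}\label{sec:analysis}

Throughout, $B_n\triangleq(b_n^2+\alpha^2M_n^2)/2$ and $B\triangleq\sum_nB_n$.

\subsection{Storage Cost Constraints}

\begin{theorem}\label{thm:cost}
CPHBL satisfies the constraints \eqref{eq:budget}. If $\epsilon\triangleq\min_nb_n>0$, then for every $T\ge1$ and on every sample path,
\[
\frac1T\sum_{t=0}^{T-1}\sum_nQ_n(t)\le\frac{B+V\sum_nK_nM_n}{\epsilon}.
\]
\end{theorem}

Appendix~\ref{app:cost} derives this from the queue inequality of Appendix~\ref{app:queue}.

\textit{Remark 1:} The empty cache costs nothing, so the feasible budget vectors are exactly the nonnegative ones. The interior-point hypothesis of \cite[Theorem~1]{gao} therefore says that $\epsilon>0$. That theorem, which has $2V$ in place of $V$, follows by taking expectations and letting $T\to\infty$.

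\subsection{Regret Bound}

The next statement is the main theorem of \cite{gao}.

\begin{theorem}\label{thm:regret}
For every $T\ge1$, CPHBL satisfies
\[
Reg(T)\le\frac BV+\frac{4\sum_nK_nM_n}{T}+\varGamma\sqrt{\frac{\log T}{T+H_{\min}}},
\]
where $\varGamma\triangleq2\sum_nK_n\sqrt{6M_n\sum_fL_f}$.
\end{theorem}

Appendix~\ref{app:regret} contains the proof.

\textit{Remark 2-1:} The two estimation errors play different roles. Underestimates are weighted by a fixed solution of \eqref{eq:lp}, whose total size is at most $M_n$. They can be bounded file by file, with no factor $F$. Overestimates are weighted by the random placements. If a file is cached $h$ times, its sampling errors in those slots sum to at most $\sqrt h$ times the root of their sum of squares. Squares are nonnegative, so this last sum can be extended from $h$ terms to $T$ terms. Its expectation is then a sum of variances at fixed sample sizes.

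\textit{Remark 2-2:} The proof also avoids three steps of \cite[Appendix~C]{gao} that are not justified as written. There, Hoeffding's inequality is applied at a random sample size as if that size were fixed; see \cite{shin} on sample means under adaptive sampling. A placement is treated as independent of a deviation event for the past data. Finally, the errors at the first caching of each file are summed using the capacity of a single slot, although they may occur in different slots. Our proof shows that the stated constants are nevertheless valid.

\section{Conclusion}\label{sec:conclusion}

We gave short proofs of both guarantees for CPHBL, with no change to the scheme and no loss in the constants. One deterministic inequality accounts for the queues. The learning error is then bounded one file at a time, by a lower-tail bound and a variance.

\appendices

\section{The Queue Inequality}\label{app:queue}

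In all three appendices we fix an EFS $n$ and drop its index, except in $B_n$ and $R_n^*$.

\begin{lemma}\label{lem:queue}
For every $\boldsymbol x\in\mathcal P$ and $T\ge1$, on every sample path,
\begin{multline*}
V\sum_{t<T}\sum_fL_f\tilde d_f(t)\big(x_f-X_f(t)\big)\\
+\big(b-c(\boldsymbol x)\big)\sum_{t<T}Q(t)+\tfrac12Q(T)^2\le B_nT.
\end{multline*}
\end{lemma}

\begin{IEEEproof}
Squaring \eqref{eq:queue} gives $Q(t+1)^2\le(Q(t)-b)^2+2Q(t)C(t)+C(t)^2$. Since $0\le C(t)\le\alpha M$,
\[
\tfrac12Q(t+1)^2-\tfrac12Q(t)^2\le B_n+Q(t)\big(C(t)-b\big).
\]
The objective in \eqref{eq:rule} is linear, so $\boldsymbol X(t)$ also maximizes it over $\mathcal P$. Hence
\[
V\sum_fL_f\tilde d_f(t)\big(x_f-X_f(t)\big)\le Q(t)\big(c(\boldsymbol x)-C(t)\big).
\]
Add the two inequalities and sum over $t<T$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:cost}}\label{app:cost}

Take $\boldsymbol x=\boldsymbol0$ in Lemma~\ref{lem:queue}. Since $\sum_fL_f\tilde d_f(t)X_f(t)\le KM$,
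\[
b\sum_{t<T}Q(t)+\tfrac12Q(T)^2\le(B_n+VKM)T.
\]
Summing over the EFSs gives the queue bound. Also, \eqref{eq:queue} implies $C(t)-b\le Q(t+1)-Q(t)$, so
\[
\frac1T\sum_{t<T}C(t)\le b+\frac{Q(T)}T\le b+\sqrt{\frac{2(B_n+VKM)}T}.
\]
This proves \eqref{eq:budget}. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

We may assume $T\ge2$, because $Reg(1)\le R^*\le\sum_nK_nM_n$. Let $\boldsymbol x$ attain $R_n^*$ in \eqref{eq:lp}. By \eqref{eq:reward}, the contribution of this EFS to $T\cdot Reg(T)$ is $\Delta\triangleq\sum_{t<T}\sum_fL_fd_f\E[x_f-X_f(t)]$. For each file and slot, write
\[
d(x-X)=\tilde d\,(x-X)+(d-\tilde d)\,x+(\tilde d-d)X.
\]
Since $c(\boldsymbol x)\le b$, Lemma~\ref{lem:queue} shows that the first term contributes at most $B_nT/V$ to $\Delta$. The third term contributes at most $KM$ in slot $0$. As $\boldsymbol x$ is deterministic,
\begin{equation}\label{eq:split}
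\Delta\le\frac{B_nT}V+KM+\sum_fL_f\big(x_f\Phi_f^-+\Phi_f^+\big),
\end{equation}
where
\begin{align*}
\Phi_f^-&\triangleq\sum_{t=0}^{T-1}\E\big[d_f-\tilde d_f(t)\big],\\
\Phi_f^+&\triangleq\sum_{t=1}^{T-1}\E\big[(\tilde d_f(t)-d_f)X_f(t)\big].
\end{align*}
Put $\sigma\triangleq K\sqrt{T/(T+H_{\min})}$. We show below that
\begin{equation}\label{eq:two}
\Phi_f^-\le3K,\qquad\Phi_f^+\le2\sigma\sqrt{6\,\E[h_f(T)]\log T}.
\end{equation}
The capacity constraint gives $\sum_fL_fx_f\le M$ and $\sum_fL_fh_f(T)\le MT$. By Cauchy--Schwarz, the latter implies $\sum_fL_f\sqrt{\E[h_f(T)]}\le\sqrt{MT\sum_fL_f}$. Substituting \eqref{eq:two} into \eqref{eq:split} therefore yields
\[
\frac\Delta T\le\frac{B_n}V+\frac{4KM}T+2K\sqrt{\frac{6M\big(\sum_fL_f\big)\log T}{T+H_{\min}}},
\]
and the theorem follows by summing over the EFSs.

It remains to prove \eqref{eq:two}. We fix a file and drop its index as well.

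\subsection{Listing the Observations}

Let $\tau_i$ be the $i$-th slot in which the file is cached. To make every $\tau_i$ finite, count all slots $t\ge T$ as caching slots; this changes nothing in \eqref{eq:two}. Let $Y_1,\dots,Y_H$ be the historical observations, and let $Y_{H+i}\triangleq D(\tau_i)$.

The sequence $Y_1,Y_2,\dots$ is \textit{i.i.d.} with the law of $D(0)$, by Doob's optional skipping argument~\cite{doob}. Indeed, if an event $A$ is determined by $Y_1,\dots,Y_{H+i-1}$, then $A\cap\{\tau_i=t\}$ belongs to $\mathcal G_t$ and so is independent of $D(t)$. Summing over $t$ gives $\Pr\{A,\,Y_{H+i}=y\}=\Pr\{A\}\Pr\{D(0)=y\}$.

Define $e_s\triangleq\frac1s\sum_{j=1}^sY_j-d$ for $s\ge1$, and $e_0\triangleq0$. The mean in \eqref{eq:ucb} is then $d+e_{H+h(t)}$. For fixed $s\ge1$ and $a\ge0$,
\begin{equation}\label{eq:facts}
\Pr\{e_s\le-a\}\le\exp\Big(-\frac{2sa^2}{K^2}\Big),\qquad\E[e_s^2]\le\frac{K^2}{4s}.
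\end{equation}
The first bound is Hoeffding's inequality for independent variables in $[0,K]$~\cite{hoeffding}. The second holds because each such variable has variance at most $K^2/4$.

\subsection{Bounding $\Phi^-$}

Since $d\le K$, the event $\tilde d(t)<d$ requires $t\ge1$ and $e_s<-K\sqrt{3\log t/(2s)}$ for some positive $s\in\{H,\dots,H+t\}$. By \eqref{eq:facts}, each of these at most $t+1$ events has probability at most $t^{-3}$. As $d-\tilde d(t)\le K$,
\[
\Phi^-\le K\sum_{t\ge1}\big(t^{-2}+t^{-3}\big)\le(1.65+1.21)K\le3K.
\]

\subsection{Bounding $\Phi^+$}

For $1\le i\le T$ we have $K^2/(H+i)\le\sigma^2/i$, because $1+H/i\ge1+H_{\min}/T$. At the start of slot $\tau_i$ there are $s=H+i-1$ observations. If $s\ge1$, then $2s\ge H+i$. So \eqref{eq:facts} gives
\begin{equation}\label{eq:var}
\E[e_{H+i-1}^2]\le\frac{\sigma^2}{2i},
\end{equation}
and, whenever $1\le\tau_i<T$, \eqref{eq:ucb} gives
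\begin{equation}\label{eq:over}
\tilde d(\tau_i)-d\le|e_{H+i-1}|+\sigma\sqrt{\frac{3\log T}i}.
\end{equation}
Both bounds also hold if $s=0$, since then $i=1$, $\sigma=K$, $e_0=0$, and $3\log T\ge1$.

Let $h\triangleq h(T)\le T$ and $Z\triangleq\sum_{i=1}^Te_{H+i-1}^2$. Sum the nonnegative right-hand side of \eqref{eq:over} over $i\le h$. Cauchy--Schwarz and $\sum_{i\le h}i^{-1/2}\le2\sqrt h$ show that, on every sample path,
\[
\sum_{t=1}^{T-1}\big(\tilde d(t)-d\big)X(t)\le\sqrt{hZ}+2\sigma\sqrt{3h\log T}.
\]
By \eqref{eq:var}, $\E[Z]\le\sigma^2(1+\log T)/2\le2\sigma^2\log T$, again because $3\log T\ge1$. Taking expectations, with $\E[\sqrt{hZ}]\le\sqrt{\E[h]\,\E[Z]}$ and $\E[\sqrt h]\le\sqrt{\E[h]}$, we obtain
\[
\Phi^+\le\big(\sqrt2+2\sqrt3\big)\,\sigma\sqrt{\E[h]\log T}.
\]
Finally, $(\sqrt2+2\sqrt3)^2=14+4\sqrt6<24=(2\sqrt6)^2$. This establishes \eqref{eq:two} and completes the proof. \hfill\IEEEQED

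\end{document}
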